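# The Minimal Number of Auxiliary Variables in Adaptive Thermostats for Noisy Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Langevin thermostat uses one auxiliary variable to cancel isotropic gradient noise of unknown strength. We determine how many variables are needed when the covariance is only known to lie in a given family of analytic matrix functions. We work on a torus of dimension $d\ge2$, with thermostats that have analytic coefficients of polynomial growth, momentum-independent noise amplitudes, and a bracket condition. For every potential, the stationary law must be unique, have a density and locally bounded moments, and be canonical in position and momentum. The minimal number of variables is then the dimension of the affine hull of the family. The stationary law is not assumed to have product form. Constant covariances therefore require $d(d+1)/2$ variables, and for some one-parameter families no finite number suffices. Under a linear response hypothesis, removing only the first order bias requires at least the dimension of the linear span minus one.

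## 1 Introduction

An adaptive thermostat samples the canonical distribution although the force is corrupted by noise of unknown size. The idea is due to Jones and Leimkuhler [2] and was brought to Bayesian sampling by Ding et al. [3]. Leimkuhler and Shang [1] clarified the underlying stochastic dynamics and designed a highly accurate splitting method for it. Their exactness result is for a constant, scalar noise covariance. In applications the covariance is usually

- anisotropic,
- dependent on the position, and
- a nonlinear function of unknown parameters.

In this article we ask how far exactness can be extended to such noise by a better design of the thermostat.

### 1.1 Thermostats and Unknown Noise

We take unit masses and unit temperature. Let $q\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $p\in\mathbb R^d$, and write
$$E=|p|^2/2,\qquad H=E+U(q),\qquad \rho_U=C_U^{-1}e^{-H},$$
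where $C_U$ normalizes $\rho_U$. As in [1], a noisy force used with stepsize $\Delta t$ is modelled by $-\nabla U\,dt+\sqrt{2\Sigma(q)}\,dW$. The *noise matrix* $\Sigma$ is $\Delta t/2$ times the covariance of the force.

The adaptive Langevin (Ad-Langevin) thermostat adds artificial noise and a friction force $-\xi p$, where $\dot\xi$ is proportional to $|p|^2-d$. If $\Sigma$ is a constant multiple of the identity, the invariant density is $\rho_U$ times a Gaussian in $\xi$. The noise only moves the mean of this Gaussian. Convergence rates are given in [4].

### 1.2 Methods for General Covariances

A constant anisotropic covariance can be handled by a matrix of friction variables [3, 5], at a storage cost that is prohibitive for large models [6]. The closest work to ours is that of Sekkat and Stoltz [5]. They expand a position-dependent friction in a finite basis, and they control the bias by the distance from the covariance to the span of that basis. Sommer et al. [7] show that microcanonical Langevin dynamics is biased by anisotropic noise. These results concern particular dynamics. They leave open whether another feedback law could be exact with far fewer variables. The general recipe of Ma, Chen, and Fox [8] does not decide this either, because it starts from a prescribed joint invariant density.

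Other methods are supplied with the covariance, or with an estimate of it computed from individual gradient samples [9, 10, 11]. They use information that is not available to the thermostats considered here.

### 1.3 A Lower Bound for General Feedback Laws

Within the class defined in Section 2, we prove that a thermostat needs one variable for each dimension of the affine hull of the possible noise matrices. We know of no earlier lower bound that applies to general feedback laws. The statement resembles the internal model principle of control theory [12], which says that a robust regulator must contain a model of the disturbances it rejects.

One special case is easy. Suppose that $\dot\xi=G(q,p,\xi)\in\mathbb R^m$ and that the invariant density has the product form $\rho_U\varphi_\Sigma(\xi)$ required in [1], with $\varphi_\Sigma$ smooth and positive. Dividing two Fokker–Planck equations by their densities and subtracting gives
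$$G\cdot\nabla_\xi\log(\varphi_\Sigma/\varphi_{\Sigma'})=(\Sigma-\Sigma'):(pp^T-I).$$
Fixing $\xi$ shows that the differences $\Sigma-\Sigma'$ span at most $m$ dimensions.

In general, however, $\xi$ may be correlated with $(q,p)$, and one could hope to exploit these correlations to reuse a few variables for many purposes. We rule this out by perturbing the potential, first with fine ripples and then with narrow wells. Two standard ideas enter the proof: velocity averaging [14] and the algebra of observables of a control system [13].

Section 2 states the results and gives an optimal thermostat. Section 3 derives the consequences of exactness for rippled potentials, and Section 4 turns them into the lower bounds. Examples follow in Section 5 and conclusions in Section 6.

## 2 Exact Thermostats for Noisy Gradients

### 2.1 Formulation and Main Results

Let $\mathcal A$ be the set of real functions on $\mathbb T^d\times\mathbb R^d\times\mathbb R^m$ that extend holomorphically, with at most polynomial growth, to some complex strip around this domain. Let $\mathcal A_0$ consist of those that do not depend on $p$. Both are integral domains closed under differentiation. For $F\in\mathcal A$ and $a\in\mathbb R^d$, we write $F(a)\in\mathcal A_0$ for $F$ with the momentum frozen at $a$. Noise matrices $\Sigma(q)$ are real analytic and positive semidefinite.

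**Definition 1.** A *thermostat with $m$ variables* is a system
$$
\begin{aligned}
dq&=p\,dt,\\
dp&=-\nabla U\,dt+\sqrt{2\Sigma(q)}\,dW+b(q,p,\xi)\,dt+\sqrt{2D(q,\xi)}\,dW_{\rm A},\\
d\xi&=G(q,p,\xi)\,dt+\sqrt2\sum_l S_l(q,\xi)\circ dW_l ,
\end{aligned}
$$
with $\xi\in\mathbb R^m$ and finitely many independent Wiener processes. The entries of $b,G$ lie in $\mathcal A$, and those of $D\succeq0$ and $S_l$ lie in $\mathcal A_0$. None of them depends on $U$ or $\Sigma$. We require that the vector fields
$$V_a=a\cdot\nabla_q+G(a)\cdot\nabla_\xi\quad(a\in\mathbb R^d),\qquad S_l=S_l\cdot\nabla_\xi,$$
together with their iterated brackets, span the tangent space of $\mathbb T^d\times\mathbb R^m$ at some point.

With $\mathcal T=p\cdot\nabla_q-\nabla U\cdot\nabla_p$, $\Theta=\Sigma+D$, and $\mathcal S=\sum_lS_l^2$, the generator is
$$\mathcal L_{U,\Sigma}=\mathcal T+\Theta:\nabla_p^2+b\cdot\nabla_p+G\cdot\nabla_\xi+\mathcal S .$$
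A measure $\mu$ is *stationary* if $\int\mathcal L_{U,\Sigma}f\,d\mu=0$ for all $f\in C_c^\infty$.

**Definition 2.** A thermostat is *exact* for a family $\mathcal F$ of noise matrices if the following hold for each $\Sigma\in\mathcal F$.

1. For every $U\in C^\infty(\mathbb T^d)$ there is a unique stationary probability measure $\mu_U$, and it has a density.
2. The $(q,p)$-marginal of $\mu_U$ is $\rho_U$.
3. Each moment $\int|\xi|^s\,d\mu_U$ is bounded on every set of potentials that is bounded in the supremum norm.

The design may depend on $\mathcal F$. Condition 3 is a stability requirement. It holds trivially for Ad-Langevin, where the law of $\xi$ does not depend on $U$.

**Theorem 1.** *Let $d\ge2$, and let the affine hull of $\mathcal F$ have dimension $k\le\infty$. Every thermostat that is exact for $\mathcal F$, in the sense of Definitions 1 and 2, has $m\ge k$. If $k<\infty$, there is one with $m=k$.*

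Since the noise matrix is proportional to the stepsize, one may ask only that the bias vanish to first order.

**Definition 3.** Let a thermostat be exact for the clean gradient $\Sigma=0$, with stationary measures $\mu_U$. It is *exact to first order* for $\mathcal F$ if the following hold for each $\Sigma\in\mathcal F$.

1. For every $U$, the linearized equation
$$\int\mathcal L_{U,0}f\,d\dot\mu_U+\int\Sigma:\nabla_p^2f\,d\mu_U=0\qquad(f\in C_c^\infty)\tag{1}$$
has a unique solution $\dot\mu_U=\psi_U\mu_U$ with $\psi_U\in L^2(\mu_U)$ of mean zero.
2. The $(q,p)$-marginal of $\dot\mu_U$ is zero.
3. The norm $\|\psi_U\|_{L^2(\mu_U)}$ is bounded on $C^1$-bounded sets of potentials.

Equation (1) is the equation for the derivative, at $\varepsilon=0$, of the stationary measure with noise $\varepsilon\Sigma$.

**Theorem 2.** *Let $d\ge2$, and let the linear span of $\mathcal F$ have dimension $k'\le\infty$. Every thermostat that is exact to first order for $\mathcal F$, in the sense of Definitions 1 and 3, has $m\ge k'-1$. If $k'<\infty$, there is one with $m=k'$.*

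### 2.2 An Optimal Thermostat

The upper bounds are attained by the extended Ad-Langevin construction of [5], written in a basis adapted to $\mathcal F$. We check that it meets our definitions.

Let the affine hull be $\Sigma_0+\operatorname{span}(\Sigma_1,\dots,\Sigma_k)$. Take $D=I$, no fields $S_l$, and
$$b=-\Big(I+\Sigma_0+\sum_j\xi_j\Sigma_j\Big)p,\qquad G_j=p^T\Sigma_jp-\operatorname{Tr}\Sigma_j .$$
For $\Sigma=\Sigma_0+\sum_j\theta_j\Sigma_j$, let $\pi=\rho_U\otimes\mathcal N(\theta,I)$. The generator is the sum of
$$\mathcal L_{\rm s}=\Theta:\nabla_p^2-\Theta p\cdot\nabla_p,\qquad \mathcal L_{\rm a}=\mathcal T+\sum_j\big(G_j\partial_{\xi_j}-(\xi_j-\theta_j)\Sigma_jp\cdot\nabla_p\big).$$
These are symmetric and antisymmetric in $L^2(\pi)$, respectively, so $\pi$ is stationary.

Modulo momentum directions, the bracket of $\partial_{p_i}$ with the drift is $\partial_{q_i}+2\sum_j(\Sigma_jp)_i\partial_{\xi_j}$. Further brackets give all the fields $\sum_j\partial_q^\alpha(\Sigma_j)_{il}\,\partial_{\xi_j}$. These span the $\xi$-directions everywhere, since no nontrivial combination of the analytic $\Sigma_j$ vanishes to infinite order. The same computation shows that the brackets of the $V_a$ span everywhere.

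Hörmander's theorem [15] states that an operator $\sum X_i^2+X_0+c$ is hypoelliptic if its smooth vector fields and their brackets span at every point. Hence any stationary measure is $h\pi$, with $h$ smooth and $(\mathcal L_{\rm s}-\mathcal L_{\rm a})h=0$. Take $F(h)=1/(1+h)$ if $h\ge0$, or $F(h)=\sqrt{1+h^2}$ if $h\in L^2(\pi)$. For standard cutoffs $\chi_R\uparrow1$,
$$\int\chi_RF''(h)\,\nabla_ph^T\Theta\nabla_ph\,d\pi=\int F(h)\,\mathcal L\chi_R\,d\pi\longrightarrow0 .$$
Thus $\nabla_ph=0$. The equation then gives $V_ah=0$ for all $a$, so $h$ is constant. This verifies Definition 2.

For Definition 3, take $\Sigma_0=0$ and a basis of the linear span. Then $\psi_U=\theta\cdot\xi$ solves (1), and the same argument gives uniqueness.

## 3 Response to Oscillatory Potentials

In this section we fix an exact thermostat and one $\Sigma$, and let $U$ vary. A smooth function is *tame* if all its derivatives grow at most polynomially. By the moment bounds, stationarity extends to tame test functions.

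We also use the following continuity property. Suppose that the $U_j$ are uniformly bounded and that
$$\int\nabla(U_j-U)\cdot\nabla_pf\,d\mu_{U_j}\to0\qquad\text{for all }f\in C_c^\infty.\tag{2}$$
The $\mu_{U_j}$ are tight, and every limit point is stationary for $U$. By uniqueness and the moment bounds, $\mu_{U_j}\to\mu_U$ against continuous functions of polynomial growth.

### 3.1 A Response Formula

For $e\in\mathbb Z^d\setminus\{0\}$ and $\omega\in\mathbb N$, put
$$x=\omega\,e\cdot q,\qquad U_\omega=U+\omega^{-1}\cos x,\qquad\mu_\omega=\mu_{U_\omega}.$$
The generator for $U_\omega$ is $\mathcal L_\omega=\mathcal L+\sin x\;e\cdot\nabla_p$, where $\mathcal L=\mathcal L_{U,\Sigma}$.

**Lemma 1.** *For every tame $h$,*
$$\lim_{\omega\to\infty}\ \omega\int\cos x\,(p\cdot e)\,h\,d\mu_\omega=-\frac12\int e\cdot\nabla_ph\,d\mu_U .$$

*Proof.* We first show that
$$\int e^{ilx}F\,d\mu_\omega\to0\qquad\text{for tame }F\text{ and integers }l\ne0.\tag{3}$$
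If $F=(p\cdot e)f$ with $f$ tame, testing stationarity with $e^{ilx}f$ shows that the integral is $O(1/\omega)$. A general $F$ is the sum of such a function and a remainder that is bounded by $|F|$ and supported in $|p\cdot e|\le\delta$. Since $p$ is standard Gaussian under $\mu_\omega$, Cauchy–Schwarz bounds the contribution of the remainder by $C\delta^{1/2}$, uniformly in $\omega$. This proves (3).

Now (3) implies (2), so $\mu_\omega\to\mu_U$. Testing with $h\sin x$ gives
$$0=\omega\int\cos x\,(p\cdot e)h\,d\mu_\omega+\int\sin x\,\mathcal Lh\,d\mu_\omega+\int\sin^2x\;e\cdot\nabla_ph\,d\mu_\omega .$$
By (3), the second term tends to zero and the third to $\frac12\int e\cdot\nabla_ph\,d\mu_U$. $\square$

### 3.2 Null Operators

Let $\Omega\subset\mathbb R^d\setminus\{0\}$ be an open set of momenta. We consider operators $A=\sum A_\alpha\partial_p^\alpha$ whose coefficients are finite sums of products $u(p)F$, with $u\in C^\infty(\Omega)$ and $F\in\mathcal A$. An operator is *scalar* if its coefficients depend on $p$ only.

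Let $A^t\varphi=\sum(-\partial_p)^\alpha(A_\alpha\varphi)$, and define a distribution on $\mathbb T^d\times\Omega$ by
$$\langle A\rangle(\varphi)=\int A^t\varphi\,d\mu_U .$$
In words, we apply $A$ to the stationary density and integrate out $\xi$. For a function $F$, this gives $\langle F\rangle=\rho_U\,\mathbb E[F\mid q,p]$.

We call $A$ *null* if $\langle A\rangle=0$ for **every** $U$. This is a local property in $p$. For scalar $B$ we have $\langle BA\rangle=B\langle A\rangle$, so $BA$ is null when $A$ is.

Where $p\cdot e\neq0$, put
$$v=e/(p\cdot e),\qquad Z_e=v\cdot\nabla_p .$$
Lemma 1 with $h=A^t\varphi/(p\cdot e)$ gives the basic rule:
$$A\text{ null}\quad\Longrightarrow\quad AZ_e\text{ and }[Z_e,A]\text{ null}.\tag{4}$$
Rational directions are dense, so (4) holds for all real $e$. On a small ball $\Omega$, the admissible $e$ contain an open cone.

A scalar vector field $t=\tau(p)\cdot\nabla_p$ is *tangential* if $\tau\cdot p=0$. We call a function $F$ *isotropic* if $Ft$ is null for every tangential $t$. Isotropic functions form a module over $C^\infty(\Omega)$.

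For an expression $R=\sum F_jB_j$, with $F_j\in\mathcal A$ and $B_j$ scalar, we write
$$\partial^\alpha R=\sum(\partial_p^\alpha F_j)B_j,\qquad R(a)=\sum F_j(a)B_j,\qquad\nabla R=(\partial_1R,\dots,\partial_dR).$$

**Lemma 2.**

*(a) If $F$ is isotropic, so are its $p$-derivatives. Moreover, $FB$ is null for every scalar $B$ that annihilates all functions of $E$.*

*(b) If $A$ is null and has order at most $r$, where $r\ge1$, then each $A_\alpha$ with $|\alpha|=r$ is isotropic.*

*(c) All the $\partial^\alpha R$ are null if and only if all the $R(a)$ are null. In particular, if $F\in\mathcal A$ is isotropic, so is each $F(a)$.*

*Proof.* We work on a small ball $\Omega$.

(a) We have $[Z_e,Ft]=(Z_eF)t+F[Z_e,t]$. The field $[Z_e,t]$ is tangential, since $Z_eE=1$ and $tE=0$. By (4), $Z_eF$ is isotropic, and the $Z_e$ span all directions.

In polar coordinates, $B$ is a sum of terms $B't$ with $B'$ scalar and $t$ tangential. By the Leibniz rule, $FB't$ is a sum of terms $B''\circ(\partial_p^\alpha F)t$ with $B''$ scalar. These are null.

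(b) Let $\mathfrak S$ be the $C^\infty(\Omega)$-module of symbols $\sigma=\sum_{|\alpha|=r}A_\alpha\eta^\alpha$ of null operators of order at most $r$. For a matrix $W$, put
$$\mathcal D_W=(Wp)\cdot\nabla_p+(W\eta)\cdot\nabla_\eta .$$
Since $\partial_iv_j=-v_iv_j$, the symbol of $(p\cdot e)^2[Z_e,A]$ is $\mathcal D_{ee^T}\sigma$. So $\mathcal D_W$ preserves $\mathfrak S$ for every constant symmetric $W$. We have $[\mathcal D_W,\mathcal D_{W'}]=-\mathcal D_{[W,W']}$, and commutators of symmetric matrices span the antisymmetric ones. The invariance therefore holds for all constant $W$ and, by the module property, for all smooth $W(p)$.

Let $\tau\cdot\nabla_p$ be tangential with $|\tau|=1$, and put $y=\tau\cdot\eta$. Taking $W$ with $i$th row $\tau^T$ and all other rows zero shows that $y\,\partial_{\eta_i}$ preserves $\mathfrak S$. The identity
$$y\,\partial_{\eta_i}\circ y^j\partial_\eta^\alpha=y^{j+1}\partial_{\eta_i}\partial_\eta^\alpha+j\tau_i\,y^j\partial_\eta^\alpha$$
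shows by induction that $y^{|\alpha|}\partial_\eta^\alpha$ does too. For $|\alpha|=r$, there is thus a null operator $A'$ with symbol $\sigma'(\eta)=A_\alpha(\tau\cdot\eta)^r$.

The operator $(p\cdot e)^{r+1}A'Z_e$ is a polynomial in $e$ that is null for an open set of $e$. Its coefficients are therefore null, and it remains null when we substitute $e=\tau(p)$ on the left of all derivatives. The only term without a factor $p\cdot e$ is $(-1)^rr!\,\sigma'(e)\,e\cdot\nabla_p$. Hence $A_\alpha\,\tau\cdot\nabla_p$ is null.

(c) For $a$ and $p$ in a small ball,
$$R(a)=\sum_\alpha\frac{(a-p)^\alpha}{\alpha!}\,\partial^\alpha R,\qquad\partial^\beta R=\sum_\alpha\frac{(p-a)^\alpha}{\alpha!}\,(\partial^{\alpha+\beta}R)(a).$$
By Cauchy's estimates, these series and their $p$-derivatives converge with a polynomial majorant in $\xi$. They may therefore be integrated term by term.

If all $\partial^\alpha R$ are null, the first series gives $\langle R(a)\rangle(\varphi)=0$ for $a$ in the ball and $\varphi$ supported there. This expression is analytic in $a$, so it vanishes for all $a\in\mathbb R^d$. Conversely, if all $R(a)$ are null, so are their $a$-derivatives, and the second series applies. For the last assertion, take $R=Ft$ and use (a). $\square$

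### 3.3 The Fokker–Planck Equation at Frozen Momentum

From now on, isotropic means isotropic on $\mathbb R^d\setminus\{0\}$. Spheres are connected because $d\ge2$. Hence $g\in\mathcal A_0$ is isotropic exactly when, for every $U$,
$$\langle g\rangle(q,p)=N_g\big(q,H(q,p)\big)$$
for some locally integrable function $N_g$ on $\{H>U(q)\}$. By exactness, $g=1$ is isotropic.

The next proposition shows that isotropy propagates. It also shows that the momentum in the coefficients of the Fokker–Planck equation can be varied independently of the energy.

**Proposition 1.** *Let $g\in\mathcal A_0$ be isotropic and let $a\in\mathbb R^d$. Then*
$$gD_{ij},\qquad g\,b_i(a),\qquad g\,(\operatorname{div}_pb)(a),\qquad(V_a+\mathcal S)g$$
*are isotropic. Moreover, for every $U$, in the sense of distributions,*
$$a\cdot\nabla_qN_g=\partial_H^2N_{F_2(a)}+\partial_HN_{F_1(a)}+N_{F_0(a)},\tag{5}$$
*where*
$$F_2=g\,p^T\Theta p,\qquad F_1=g(\operatorname{Tr}\Theta-p\cdot b),\qquad F_0=(V_p+\mathcal S)g-g\operatorname{div}_pb .$$

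*Proof.* Put $A=g\Theta:\nabla_p^2-g\,b\cdot\nabla_p+F_0$. For $\varphi=\varphi(q,p)$,
$$\mathcal L(g\varphi)=A^t\varphi+g\,\mathcal T\varphi .\tag{6}$$
Since $\mathcal TH=0$, stationarity gives
$$\langle A\rangle=\mathcal T\langle g\rangle=p\cdot w,\qquad w=(\nabla_qN_g)(q,H).\tag{7}$$

*Step 1: the coefficients of positive order.* Let $\Delta_S$ be the spherical Laplacian in $p$, and let
$$\Pi=\Delta_S(\Delta_S+d-1)(\Delta_S+2d).$$
This operator annihilates the product of a radial distribution with any polynomial in $p$ of degree at most two. By (7), $\Pi A$ is null.

The principal symbol of $\Pi$ is $(|p|^2|\eta|^2-(p\cdot\eta)^2)^3$, which is not identically zero in $\eta$. Multiplication by it is injective on forms of a given degree, and has a left inverse depending smoothly on $p$. Lemma 2(b) therefore shows that $g\Theta_{ij}$ is isotropic. So is $gD_{ij}$, because $\Sigma$ depends only on $q$.

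It follows that $\Pi$ annihilates $\langle g\Theta:\nabla_p^2\rangle=\sum\partial_i\partial_j\langle g\Theta_{ij}\rangle$. Thus $\Pi(-g\,b\cdot\nabla_p+F_0)$ is null, and the same argument shows that $gb_i$ is isotropic. By Lemma 2(a) and (c), so are $g\,b_i(a)$ and $g\,(\operatorname{div}_pb)(a)$.

Let $\partial_E=|p|^{-2}p\cdot\nabla_p$ and
$$\hat A=F_2\partial_E^2+F_1\partial_E+F_0 .$$
By Lemma 2(a), $A-\hat A$ is null. Also, $[Z_e,\partial_E^j]$ annihilates functions of $E$. Hence, for any $R=\sum R_j\partial_E^j$ with $R_j\in\mathcal A$ isotropic for $j\ge1$,
$$[Z_e,R]-v\cdot\nabla R\quad\text{is null}.\tag{8}$$

*Step 2: we show that $\Psi:=w-\langle\nabla\hat A\rangle$ vanishes.* Work on a small ball $\Omega$ with an admissible integer vector $e$. Let $t=\tau\cdot\nabla_p$ be an infinitesimal rotation, so that $t^t=-t$. For $\chi\in C_c^\infty(\mathbb T^d\times\Omega)$, put $\varphi=(t\chi)/(p\cdot e)$. Testing the stationarity of $\mu_\omega$ with $g\varphi\cos x$ gives
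$$0=-\omega\int g\,t(\chi\sin x)\,d\mu_\omega+\int\cos x\,\mathcal L(g\varphi)\,d\mu_\omega+\int\sin x\cos x\;g\,e\cdot\nabla_p\varphi\,d\mu_\omega .$$
The distribution $\langle g\rangle$ is radial for the potential $U_\omega$ as well, so the first term is zero. The third term is $-\partial_E\langle g\rangle$ applied to $t(\chi\sin x\cos x)$, and is also zero. Thus the middle term vanishes for every $\omega$.

Lemma 1 with $h=\mathcal L(g\varphi)/(p\cdot e)$, together with (6), now gives
$$\big(\langle AZ_e\rangle-\mathcal TZ_e\langle g\rangle\big)(\varphi)=0 .$$
We have $\mathcal TZ_e\langle g\rangle=p\cdot Z_ew$. By (4), (7), and (8),
$$\langle AZ_e\rangle=Z_e(p\cdot w)-v\cdot\langle\nabla\hat A\rangle=v\cdot\Psi+p\cdot Z_ew .$$
Therefore $t\big[(p\cdot e)^{-2}\,e\cdot\Psi\big]=0$, that is,
$$(p\cdot e)\;e\cdot t\Psi=2(\tau\cdot e)(e\cdot\Psi).\tag{9}$$
This is a polynomial identity in $e$, so it holds for all $e$.

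Choose rotations that form a tangential frame on $\Omega$. Substituting $e=\tau(p)$ in (9) gives $\tau\cdot\Psi=0$, so $\Psi=p\,\zeta$ for a scalar distribution $\zeta$. Then (9) reduces to $(p\cdot e)\,t\zeta=(\tau\cdot e)\zeta$. Substituting $e=\tau(p)$ again gives $\zeta=0$.

*Step 3: freezing.* By (7) and Step 2, $R=\hat A-p\cdot\nabla\hat A$ is null. By (4), (8), and induction, all $\partial^\alpha R$ are null. Lemma 2(c) shows that $\Phi(a)=\langle\hat A(a)\rangle$ satisfies $\Phi=a\cdot\nabla_a\Phi$. A smooth function on $\mathbb R^d$ that is homogeneous of degree one is linear, so
$$\Phi(a)=a\cdot\langle(\nabla\hat A)(0)\rangle .$$
Thus $(\nabla\hat A)(a)-(\nabla\hat A)(0)$ is null for every $a$. By Lemma 2(c), $\nabla\hat A-(\nabla\hat A)(0)$ is null, and Step 2 gives $\Phi(a)=a\cdot w$.

Every term in this identity other than $\langle F_0(a)\rangle$ is already known to be radial. Hence $F_0(a)$ is isotropic, and so is $(V_a+\mathcal S)g$. The identity itself is (5). $\square$

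## 4 Counting the Auxiliary Variables

### 4.1 An Algebra of Observables

Let $\mathcal O$ be the space of $g\in\mathcal A_0$ that are isotropic for every $\Sigma\in\mathcal F$, and let
$$\mathcal R=\{f\in\mathcal A_0:\ f\mathcal O\subset\mathcal O\}.$$
This is an integral domain, and $\mathcal R\subset\mathcal O$ because $1\in\mathcal O$. It contains the analytic functions of $q$. By Proposition 1, it also contains $D_{ij}$, $b_i(a)$, and $(\operatorname{div}_pb)(a)$. A vector field $X$ that preserves $\mathcal O$ also preserves $\mathcal R$, because $(Xf)g=X(fg)-fXg$. Let $\mathbb F$ be the field of fractions of $\mathcal R$.

We introduce an indeterminate $\lambda$ and set $N(g\lambda^j)=\partial_H^jN_g$. Then (5) reads
$$N(K_ag)=a\cdot\nabla_qN(g),\qquad g\in\mathcal O[\lambda],\tag{10}$$
where
$$K_a=V_a+\mathcal S+\lambda^2a^T\Theta a+\lambda\big(\operatorname{Tr}\Theta-a\cdot b(a)\big)-(\operatorname{div}_pb)(a).$$
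All identities for $N$ below are understood to hold for every $U$.

Call a vector field *vertical* if it has only $\xi$-components. With $a$ the $i$th unit vector, put $J_i=(K_a-K_{-a})/2$. Then
$$N(J_ig)=\partial_{q_i}N(g).\tag{11}$$
The operator $J_i$ does not depend on $\Sigma$. It is the sum of an element of $\mathcal R[\lambda]$ of degree at most one and a vector field $Y_i$. This field preserves $\mathcal O$, and $Y_i-\partial_{q_i}$ is vertical.

Next, $M=(K_a+K_{-a})/2-K_0$ satisfies $N(Mg)=0$. By (11), so do its iterated commutators with the $J_i$. For each $a$ and multi-index $\alpha$, we thus obtain an operator
$$M=X+\nu+\lambda^2\ell(\Sigma),\qquad\ell(\Sigma)=\partial_q^\alpha(a^T\Sigma a),\qquad N(Mg)=0\ \text{ on }\mathcal O[\lambda].\tag{12}$$
Here $X$ is vertical and preserves $\mathcal O$, and $\nu\in\mathcal R[\lambda]$ has degree at most two. Neither depends on $\Sigma$.

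The functionals $\ell$, evaluated at one point, separate analytic symmetric matrix functions. Given $n$ linearly independent such functions $\Gamma_1,\dots,\Gamma_n$, we can therefore choose $M_1,\dots,M_n$ of the form (12) with
$$\det\big(\ell_j(\Gamma_i)\big)\not\equiv0.\tag{13}$$

The number $m$ enters because more than $m$ vertical fields must be dependent. Let $r$ be the rank over $\mathbb F$ of the matrix $(X_jf)_{j\le n,\,f\in\mathcal R}$, and let $\bar r$ be the largest pointwise rank of $X_1,\dots,X_n$. Then $r\le\bar r\le m$. The space of relations
$$\mathcal K=\Big\{u\in\mathbb F^n:\ \sum_ju_jX_jf=0\ \text{ for all }f\in\mathcal R\Big\}$$
has dimension $n-r\ge n-m$.

For $u\in\mathcal K$, put $Q_u=\sum_jM_j(u_j)$. This is a polynomial in $\lambda$ of degree at most two, and only its $\lambda^2$ coefficient depends on $\Sigma$. The Leibniz rule gives
$$\sum_jM_j(u_jg)=Q_ug+\sum_ju_jX_jg .$$
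Hence $u\mapsto Q_u$ is $\mathbb F$-linear on $\mathcal K$, and
$$N(Q_ug)=0\qquad\text{for }u\in\mathcal K\cap\mathcal R^n,\ g\in\mathcal R[\lambda].\tag{14}$$
If $\sum u_jX_j=0$ as a vector field, then (14) holds for all $g\in\mathcal O[\lambda]$.

### 4.2 Narrow Wells

The canonical weight $e^{-H}$ corresponds to $\lambda=-1$. The next lemma shows that a relation with constant coefficients must have this root.

**Lemma 3.** *Fix $\Sigma\in\mathcal F$. Let $c\in\mathcal R$ and $P_0\in\mathbb R[\lambda]$, with $P_0(-1)\ne0$. If $N(P_0\,cg)=0$ for all $g\in\mathcal R$ and all $U$, then $c=0$.*

*Proof.* For $j\ge1$, let
$$f_j(q,H)=\mathbb E[c^{2j}\mid q,H]=C_Ue^HN(c^{2j}).$$
Let $\mathcal E$ be the finite-dimensional space of solutions of $P_0(\partial_H-1)f=0$ on $\mathbb R$. For almost every $q$, the function $f_j(q,\cdot)$ is the restriction to $H>U(q)$ of an element of $\mathcal E$, with which we identify it. By Jensen's inequality,
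$$0\le f_1,\qquad f_1^{\,j}\le f_j\qquad\text{for }H>U(q).\tag{15}$$
For $U=0$, we shall extend (15) to all real $H$.

Fix $q_0$, a depth $\Lambda>0$, and a bump function $0\le\chi\le1$ with $\chi(0)=1$. For small $\delta$, let
$$U_\delta(q)=-\Lambda\,\chi\big((q-q_0)/\delta\big).$$
Then $\int|\nabla U_\delta|\,d\mu_{U_\delta}=O(\delta^{d-1})$. Since $d\ge2$, (2) gives $\mu_{U_\delta}\to\mu_0$. Write $f_j^\delta$ and $f_j^0$ for the $\mathcal E$-valued functions of $q$ that belong to $U_\delta$ and to $U=0$.

Integrals against finitely many test functions supported in $H>0$ give coordinates on $\mathcal E$. On their supports, $|p|$ lies between two positive constants that do not depend on $\delta$. For such a test function $\vartheta$, for $g\in\mathcal O$, and for $s>d$, it follows that
$$\Big\|\int\vartheta(H)N_g(\cdot,H)\,dH\Big\|_{L^s(\mathbb T^d)}^s\le C\int|g|^s\,d\mu_{U_\delta}\le C'.$$
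By (11), the $q$-derivatives of these integrals are sums of integrals of the same kind. Thus $f_j^\delta$ is bounded in $W^{1,s}(\mathbb T^d;\mathcal E)$, which embeds compactly in the continuous functions.

We also have $f_j^\delta\to f_j^0$ in distributions, because $\mu_{U_\delta}\to\mu_0$ and $U_\delta=0$ outside a set of vanishing probability. The continuous representatives therefore converge uniformly. By continuity, (15) holds for $f_j^\delta$ at $q_0$ whenever $H>-\Lambda$. Let $\delta\to0$ and then $\Lambda\to\infty$. We find that (15) holds for $f_j^0(q_0,\cdot)$ on all of $\mathbb R$.

Every element of $\mathcal E$ is $O(e^{\kappa|H|})$ for one fixed $\kappa$. Hence $f=f_1^0(q_0,\cdot)$ is $O(e^{\kappa|H|/j})$ for every $j$. As $f$ is an exponential polynomial, all its exponents are purely imaginary. None of them is zero, since $P_0(-1)\ne0$.

If $f\ne0$, the coefficient of the highest power of $H$ in $f$ is a nonzero real trigonometric sum with mean zero. Such a sum lies below a negative constant at arbitrarily large $H$, which contradicts $f\ge0$. So $f=0$.

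Since $q_0$ was arbitrary, $\int c^2\,d\mu_0=0$. The measure $\mu_0$ has a density and $c$ is analytic, so $c=0$. $\square$

### 4.3 The Lower Bound for Exact Sampling

*Proof of Theorem 1.* Suppose that $k>m$, and put $n=m+1$. Choose affinely independent $\Sigma_0,\dots,\Sigma_n\in\mathcal F$, and arrange (13) for $\Gamma_i=\Sigma_i-\Sigma_0$.

Let $u\in\mathcal K$ be nonzero. Replacing $\Sigma_0$ by $\Sigma_i$ changes $Q_u(-1)$ by $\sum_ju_j\ell_j(\Gamma_i)$, which by (13) is nonzero for some $i$. So for each nonzero $u$ we can fix $\Sigma\in\mathcal F$ such that
$$Q_u(-1)\ne0.\tag{16}$$
In each of the following three cases we choose $u$, scale it into $\mathcal R^n$, fix such a $\Sigma$, and obtain a contradiction with Lemma 3.

*Case 1: $\dim\mathcal K\ge3$.* Choose $u\ne0$ for which the constant and linear coefficients of $Q_u$ vanish. Then $Q_u=c\lambda^2$ with $c\ne0$, and (14) contradicts Lemma 3.

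*Case 2: $\bar r=m$.* Choose any nonzero $u\in\mathcal K$. The ideal
$$\mathcal I=\{P\in\mathcal R[\lambda]:\ N(Pg)=0\text{ for all }g\in\mathcal R[\lambda]\}$$
contains $Q_u$. It is preserved by each $X_j$, by (12) and the identity $(X_jP)g=M_j(Pg)-PM_jg$. By (11), it is also preserved by each $Y_i$.

Let $P$ be a nonzero element of $\mathcal I$ of least degree, with leading coefficient $c$. If $X$ is one of the $X_j$ or $Y_i$, then $c\,XP-(Xc)P$ lies in $\mathcal I$ and has lower degree, so it is zero. These fields therefore annihilate the coefficients of $P/c$. They span all directions on a nonempty open set, so analyticity gives $P=cP_0$ with $P_0\in\mathbb R[\lambda]$.

By minimality, $P$ divides $Q_u$ in $\mathbb F[\lambda]$. Then (16) gives $P_0(-1)\ne0$, which contradicts Lemma 3.

*Case 3: $\dim\mathcal K\le2$ and $\bar r<m$.* Here $r=\bar r=m-1$ and $\dim\mathcal K=2$. Over the fraction field of $\mathcal A_0$, the relations among the vector fields $X_j$ form a two-dimensional subspace of the span of $\mathcal K$. The two spaces therefore coincide, and (14) holds on all of $\mathcal O[\lambda]$.

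Choose $u\ne0$ with $Q_u(0)=0$, and write $Q_u=\lambda P$ with $P=c\lambda-c_0$. Put $N'=\partial_HN$, which also satisfies (10). The ideal
$$\mathcal I'=\{Q\in\mathcal R[\lambda]:\ N'(Qg)=0\text{ for all }g\in\mathcal O[\lambda]\}$$
contains $P$. By Lemma 3 with $P_0=\lambda$, it contains no nonzero element of $\mathcal R$. Hence $c\ne0$. Division by $P$ then shows that every element of $\mathcal I'$ vanishes at $\lambda=z:=c_0/c$.

We claim that $z$ is constant. For $f\in\{P,c\}$, consider the operator
$$B_fg=K_a(Pfg)-2P\,K_a(fg)+Pf\,K_ag .$$
It preserves $\mathcal O[\lambda]$, and $N'(B_fg)=0$ by (10). So if $B_f$ is multiplication by a function, that function belongs to $\mathcal I'$.

The operator $B_P$ is multiplication by $2\sum_l(S_lP)^2$, whose value at $\lambda=z$ is $2c^2\sum_l(S_lz)^2$. Hence $S_lz=0$ for every $l$. The first order part of $B_c$ is $-2c^2\sum_l(S_lz)S_l$, which now vanishes. So $B_c$ is multiplication by
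$$(V_a+\mathcal S)(Pc)-2P\,(V_a+\mathcal S)c .$$
The value of this function at $\lambda=z$ is $-c^2V_az$. Hence $V_az=0$ for every $a$.

By the bracket condition and analyticity, $z$ is a real constant, and $z\ne-1$ by (16). Lemma 3 with $P_0=\lambda(\lambda-z)$ now gives $c=0$, a contradiction. $\square$

### 4.4 The Lower Bound for First Order Accuracy

*Proof of Theorem 2.* Fix $\Sigma\in\mathcal F$. We first check that Lemma 1 holds with $\dot\mu$ in place of $\mu$.

The $U_\omega$ are bounded in $C^1$, so
$$\Big|\int F\,d\dot\mu_\omega\Big|\le C\|F\|_{L^2(\mu_\omega)}.\tag{17}$$
The proof of (3) applies to $\dot\mu_\omega$. The source term in (1) is bounded on the test functions $e^{ilx}f$, and (17) bounds the contribution of $|p\cdot e|\le\delta$ by $C\delta^{1/4}$. Every weak limit point of $\dot\mu_\omega$ therefore solves (1). By (17), it has mass zero and a density in $L^2(\mu_U)$, so it equals $\dot\mu_U$. The last identity in the proof of Lemma 1 acquires the extra term $\int\sin x\;\Sigma:\nabla_p^2h\,d\mu_\omega$, which tends to zero by (3). This proves the analogue of Lemma 1.

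Now take scalars in $\mathbb R[\varepsilon]/(\varepsilon^2)$. The measure $\mu_U+\varepsilon\dot\mu_U$ is stationary for $\mathcal L_{U,\varepsilon\Sigma}$, has finite moments and marginal $\rho_U$, and satisfies Lemma 1. Sections 3.2 and 3.3 use only these properties. They use no positivity, and they divide only by real functions of $p$. So Proposition 1 and the derivation of (12) hold for this measure, with noise matrix $\varepsilon\Sigma$.

Suppose that $\mathcal F$ contains $n=m+2$ linearly independent matrices $\Gamma_1,\dots,\Gamma_n$. Define $\mathcal O$ by isotropy for all $n$ of the corresponding measures, and define $\mathcal R$ from it as before. Choose the operators (12) so that (13) holds. Let $M_j$, $Q_u$, $N$, and $\mathcal I$ refer to the clean gradient, and let $\dot N_i$ be the first order part of $N$ for $\Gamma_i$.

Separating the powers of $\varepsilon$ in (14) gives, for $u\in\mathcal K\cap\mathcal R^n$ and $g\in\mathcal R[\lambda]$,
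$$N(Q_ug)=0,\qquad\dot N_i(Q_ug)=-N\Big(\lambda^2g\sum_ju_j\ell_j(\Gamma_i)\Big).\tag{18}$$
Lemma 3 applies to $N$. In particular, $\mathcal I\cap\mathcal R=\{0\}$.

We claim that some nonzero $u\in\mathcal K\cap\mathcal R^n$ has $\dot N_i(Q_ug)=0$ for all $i$ and $g$. This is clear if $u\mapsto Q_u$ has a kernel. Otherwise its image has dimension at least two, since $\dim\mathcal K\ge2$. The image then contains a nonzero polynomial $P=Q_{u'}$ of degree at most one, with $u'\in\mathcal R^n$.

Since $P\in\mathcal I$ and $\mathcal I\cap\mathcal R=\{0\}$, the polynomial $P$ has degree one and divides every $Q_u$ in $\mathbb F[\lambda]$. By dimension, the image consists of all multiples of $P$ of degree at most two. So there is a $u\in\mathcal K\cap\mathcal R^n$ with $Q_u=fP^2$ and $0\ne f\in\mathcal R$. Applying (18) to $u'$ gives
$$\dot N_i(Q_ug)=\dot N_i(Q_{u'}\,fPg)=-N\Big(P\,\lambda^2fg\sum_ju'_j\ell_j(\Gamma_i)\Big)=0 ,$$
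which proves the claim.

For this $u$, (18) and Lemma 3 with $P_0=\lambda^2$ give $\sum_ju_j\ell_j(\Gamma_i)=0$ for every $i$. By (13), $u=0$, a contradiction. Hence $k'\le m+1$. $\square$

## 5 Examples

The table lists the minimal number of auxiliary variables for several families, under Definitions 1–3 and with $d\ge2$.

| Family of noise matrices | Exact | Exact to first order |
|---|---|---|
| Constant and diagonal | $d$ | $d-1$ or $d$ |
| Constant | $d(d+1)/2$ | $d(d+1)/2-1$ or $d(d+1)/2$ |
| Constant and of rank one | $d(d+1)/2$ | $d(d+1)/2-1$ or $d(d+1)/2$ |
| $e^{\theta\cos q_1}I$ for $K$ given values of $\theta$ | $K-1$ | $K-1$ or $K$ |
| $e^{\theta\cos q_1}I$ for $0\le\theta\le1$ | no finite number | no finite number |

The last two rows use the linear independence of the functions $e^{\theta\cos q_1}$. Three features deserve comment.

(i) The quadratic storage of the matrix thermostat cannot be reduced in this class without losing exactness. Chains, auxiliary noise, and adaptive control of the injected noise do not help.

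(ii) The number of unknown parameters does not determine the cost. Rank one noise has $d$ parameters, but needs as many variables as general constant noise. The last family is isotropic and has a single parameter.

(iii) Suppose that an integrator has an expansion of its invariant measure in $\Delta t$ whose first order coefficient solves (1), and that conditions 1 and 3 of Definition 3 hold. If the thermostat is exact for a clean gradient and has fewer than $k'-1$ variables, Theorem 2 gives a potential and a covariance in the family for which the bias in $(q,p)$ is of first order.

## 6 Conclusions

We have determined the number of auxiliary variables that an analytic adaptive thermostat needs in order to cancel unknown gradient noise for all potentials. Under Definitions 1 and 2, Ad-Langevin and its linear extensions use the fewest possible. The exactness established in [1] for scalar noise extends to a family of analytic covariances precisely when that family has a finite-dimensional affine hull.

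The lower bounds are qualitative: they show that a bias is present but do not estimate its size. They do not cover $d=1$, thermostats with jumps or momentum-dependent noise amplitudes, or thermostats that reproduce only the configurational distribution. We also do not know whether the bound $k'-1$ in Theorem 2 can be raised to $k'$.
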